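# Private data release, private learning, and the duality of metric entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** Beimel, Brenner, Kasiviswanathan and Nissim obtained lower bounds for proper private learning and for private data release from a single argument, and asked whether bounds for either task always carry over to the other. We give a general correspondence under pure differential privacy. For every finite class of bounded queries, three tasks have nearly the same sample complexity: releasing the class, releasing its dual class, and properly learning the hardest subclass of its symmetric convex hull. Here sample complexity is the coefficient of $1/\epsilon$, and running time is unrestricted. "Nearly" means up to an exponent $1+\eta$, for any fixed $\eta>0$, at the price of a factor $O(1/\eta)$ in accuracy.

Behind this correspondence is a theorem in convex geometry. Pietsch's duality conjecture for metric entropy, posed in 1972, was recently disproved. We show that it holds up to an exponent arbitrarily close to one: for all symmetric convex bodies $K,T$, in any dimension, and every integer $h\ge1$,

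$$\ln N\big(K,(4h+8)T\big)\le 131\,h\,\big(\ln (4N(T^\circ,K^\circ))\big)^{1+5/h}.$$

We also show that, for every fixed change of scale, the exponent must be strictly larger than one, both for convex bodies and for the release of real-valued queries.

**Keywords** Differential privacy · Sample complexity · Private data release · Proper learning · Metric entropy

## 1 Introduction

Suppose that a curator holds sensitive records and that a class $\mathcal C$ of functions on records is of public interest. The curator may be asked to *learn*, that is, to publish one function that fits the labeled records. The curator may also be asked to *sanitize*, that is, to publish the approximate average of every function in the class. In both cases the output must be differentially private, and we want to know how many records are needed.

Beimel et al. (2014) showed that for the $2^d$ point functions both proper learning and sanitization need $\Theta(d)$ records. They asked whether this reflects a deeper connection between the tasks. For an arbitrary class the two sample complexities can be exponentially far apart (see Remark 5.4). An answer therefore has to identify *which* learning problem corresponds to sanitization.

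The two tasks have a geometric description. Write the class as a matrix, with a row for each function and a column for each possible record. A sanitizer must locate an average of columns, so its cost is the metric entropy of the convex hull of the columns. The private Occam's razor learns weighted votes of the functions, and its cost is the metric entropy of the symmetric convex hull of the rows. Comparing the two is the *duality problem for metric entropy*.

For convex bodies $K,T$ that are symmetric about the origin, let $N(K,T)$ be the least number of translates of $T$ that cover $K$, and let $K^\circ$ be the polar of $K$. The conjecture of Pietsch (1972) asserts that

$$\ln N(K,\lambda T)\le \kappa\,\ln N(T^\circ,K^\circ) \tag{1}$$

for some universal constants $\lambda,\kappa$. It holds when one of the bodies is an ellipsoid (Artstein et al. 2004a), but it is false in general (OpenAI 2026). This leaves the question of how badly duality can fail, and hence of how far apart the two privacy tasks can be.

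### 1.1 Our contributions

In this overview the accuracy is a constant, privacy is pure, and the *cost* of a task is the coefficient of $1/\epsilon$ in its sample complexity (Definition 2.6). Each result bounds one quantity by a power of another, where the second is measured at a scale that is $\lambda$ times finer. Table 1 lists the exponents.

**Table 1** Exponents with which the second quantity bounds the first, for a sufficiently large constant $\lambda$. The classes behind the last column are real-valued.

| First quantity | Second quantity | Always sufficient | Sometimes necessary |
|---|---|---|---|
| $\ln N(K,\lambda T)$ | $\ln N(T^\circ,K^\circ)$ | $1+O(1/\lambda)$ | $1+2^{-O(\lambda)}$ |
| Cost of sanitizing $\mathcal C$ | Cost of learning the hardest class of votes over $\mathcal C$ | $1+O(1/\lambda)$ | $1+2^{-O(\lambda)}$ |
| Cost of sanitizing $\mathcal C$ | Cost of sanitizing the dual class | $1+O(1/\lambda)$ | $1+2^{-O(\lambda)}$ |
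| Metric entropy of $\mathcal C$ | Cost of learning the hardest subclass of $\mathcal C$ | $1+O(1/\lambda)$ | $1+\Omega(1/\lambda)$ |

#### 1.1.1 Duality of metric entropy

We prove that (1) becomes true when its right-hand side is raised to the power $1+O(1/\lambda)$, with $\kappa$ depending only on $\lambda$ and up to an additive constant (Theorem 4.1). Nothing is assumed about the bodies or their dimension. In particular, if the dual entropy is $m\ge2$, then the primal entropy at scale $O(\log m)$ is $O(m\log m)$.

In the other direction, for every fixed $\lambda$ the gap in (1) can be polynomial (Corollary 6.4). Thus the best exponent tends to one as $\lambda$ grows, and never equals one.

#### 1.1.2 Sanitization and learning

Let $\mathtt{VOTE}(\mathcal C)$ be the class of signed weighted averages of functions in $\mathcal C$. We prove that sanitizing $\mathcal C$ costs about as much as properly learning the hardest subclass of $\mathtt{VOTE}(\mathcal C)$ (Theorem 5.1). Every upper or lower bound for one of these tasks therefore gives a bound for the other, with an arbitrarily small loss in the exponent. The same theorem shows that the cost of sanitization is nearly unchanged when records and queries exchange roles.

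#### 1.1.3 The main tool

Beimel et al. derive their lower bound for learning from classes that are *$\alpha$-minimal* for themselves. Geometrically, each member of such a class is far from the convex hull of the others. We call such sets *independent*. Independence is much stronger than pairwise separation. Indeed, their improper learner rests on the fact that all $2^d$ point functions lie near the convex hull of only $O(d)$ hypotheses.

Nevertheless, we show that every bounded separated set of $e^{H}$ vectors, in any norm, contains an independent subset of $\exp(\Omega(H^{1-\eta}))$ vectors (Theorem 3.1). The hidden constant depends only on $\eta$ and on the ratio of the radius to the separation. This one theorem yields all the upper bounds in Table 1.

### 1.2 Related work

Packing lower bounds for pure privacy are due to Hardt and Talwar (2010) and Beimel et al. (2014). The corresponding upper bounds run the exponential mechanism (McSherry and Talwar 2007) on a net, as in Kasiviswanathan et al. (2011) and Blum et al. (2013). Fitzsimons (2026) obtained the conjectured worst-case rate for pure private release in terms of the sizes of the domain and the class. Our results concern each class individually. Improper pure private learning of Boolean classes was characterized by Beimel et al. (2013) and Feldman and Xiao (2015).

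For Boolean classes, Beimel et al. (2016) proved that sanitization implies proper private learning. Under approximate privacy, Bousquet et al. (2020) and Ghazi et al. (2021) give a converse whose overhead depends on the dual Littlestone dimension. Hardt et al. (2012) used the exchange of records and queries to design release algorithms.

Inequality (1) is known when one of the spaces is $K$-convex, with constants that depend on the space (Artstein et al. 2004b, following Bourgain et al. 1989). For arbitrary bodies it is known up to an additive term linear in the dimension (König and Milman 1987), and up to factors polylogarithmic in the dimension (Milman 2007). The dimension can be exponential in the entropy, so these bounds do not give an exponent close to one. Hu et al. (2022) prove a duality bound for two classes of bounded functions paired through a fixed distribution.

Artstein et al. (2004b) showed that a *convexified* packing number, which is an ordered version of our independence number, is self-dual. This reduces duality to a comparison between ordinary and convexified packing. We use that reduction. Our contribution is a comparison that holds in every norm.

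The preprint of OpenAI (2026) shows that no pair of constants satisfies (1). Section 6 follows the plan of that counterexample as we recall it: symmetric forms over a finite field, distances generated by their restrictions, and slowly varying functions of those distances, compressed through a common restriction. We claim no credit for that plan. We give complete proofs, with an accounting that makes the gap polynomial.

### 1.3 Questions for future exploration

We determine the order of the excess exponent only in the last row of Table 1. In the other rows it lies between $2^{-O(\lambda)}$ and $O(1/\lambda)$, and we do not know its true order. It is also open whether a Boolean class and its dual can have polynomially different sanitization costs at all fixed accuracies.

### 1.4 Organization

Section 2 contains the definitions and the standard bounds. Section 3 proves the main tool. Section 4 applies it to convex bodies, and Sect. 5 to sanitization and learning. Section 6 proves the separations.

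## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, and subscripts, as in $O_h(\cdot)$, list the parameters on which they may depend. Normed spaces are real and finite-dimensional. A *test* is a linear functional of norm at most one.

### 2.1 Preliminaries from privacy

Two databases with $n$ entries are *neighbors* if they differ in one entry.

**Definition 2.1** (Dwork et al. 2006) An algorithm $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]$ for all neighbors $D,D'$ and all events $O$.

**Lemma 2.2** (Hardt and Talwar 2010; Beimel et al. 2014) *Let $\mathcal A$ be $\epsilon$-differentially private on databases with $n$ entries. If $O_1,\dots,O_M$ are disjoint and $\Pr[\mathcal A(D_i)\in O_i]\ge3/4$ for some databases $D_1,\dots,D_M$, then $\epsilon n\ge\ln M-1$.*

*Proof* Changing the entries one at a time gives $1\ge\sum_i\Pr[\mathcal A(D_1)\in O_i]\ge\frac34Me^{-\epsilon n}$. □

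**Theorem 2.3** (McSherry and Talwar 2007) *Let $R$ be a finite set. Suppose that each element of $R$ has a loss that changes by at most $\Delta$ between neighboring databases. There is an $\epsilon$-differentially private algorithm that, with probability at least $7/8$, returns an element whose loss is within $(2\Delta/\epsilon)\ln(8|R|)$ of the minimum.*

### 2.2 Preliminaries from geometry

**Definition 2.4** Let $S$ be a nonempty bounded subset of a normed space.

1. A set is *$\gamma$-separated* if its pairwise distances exceed $\gamma$. The largest size of a $\gamma$-separated subset of $S$ is $\operatorname{Pack}(S,\gamma)$.
2. A set $\{v_1,\dots,v_M\}$ is *$\alpha$-independent* if there are tests $f_1,\dots,f_M$ with $f_i(v_i-v_j)>\alpha$ whenever $i\ne j$. The largest size of an $\alpha$-independent subset of $S$ is $\operatorname{Ind}(S,\alpha)$.

By the separation theorem, independence says that each $v_i$ is at distance more than $\alpha$ from the convex hull of the others. Clearly $1\le\operatorname{Ind}(S,\alpha)\le\operatorname{Pack}(S,\alpha)$. A maximal $\gamma$-separated subset of $S$ is a *$\gamma$-net*: every point of $S$ is within distance $\gamma$ of it.

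### 2.3 Private learning and sanitization

A *class* $\mathcal C$ is a nonempty set of functions $c:X\to[-1,1]$ on a finite domain $X$, with the supremum norm. Tests are then vectors $w\in\mathbb R^X$ with $\|w\|_1\le1$. Boolean concepts take the values $\pm1$. A Boolean class is $2\alpha$-independent exactly when it is $\alpha$-minimal for itself in the sense of Beimel et al. (2014).

For a finite class, let $A$ be the matrix with entries $A_{c,x}=c(x)$. The *dual class* $\mathcal C^*$ consists of the columns of $A$, viewed as functions on $\mathcal C$. Put $\mathtt{VOTE}(\mathcal C)=\operatorname{conv}(\mathcal C\cup-\mathcal C)$. Thus

$$\mathtt{VOTE}(\mathcal C)=\{p^{\mathsf T}A:\|p\|_1\le1\},\qquad \mathtt{VOTE}(\mathcal C^*)=\{Aw:\|w\|_1\le1\}.$$

For a distribution $\mathcal D$ on $X$, let $\operatorname{error}_{\mathcal D}(c,c')=\mathbb E_{x\sim\mathcal D}|c(x)-c'(x)|$.

**Definition 2.5** A *proper $\alpha$-learner* for a class $\mathcal H$ maps databases in $(X\times[-1,1])^n$ to $\mathcal H$. For every $c\in\mathcal H$ and every $\mathcal D$, given $n$ independent examples $(x,c(x))$ with $x\sim\mathcal D$, it returns with probability at least $3/4$ some $c'$ with $\operatorname{error}_{\mathcal D}(c,c')\le\alpha$.

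An *$\alpha$-sanitizer* for a finite class $\mathcal C$, given any $D=(x_1,\dots,x_n)\in X^n$, returns with probability at least $3/4$ a vector within supremum distance $\alpha$ of

$$Q(D)=\Big(\tfrac1n\textstyle\sum_t c(x_t)\Big)_{c\in\mathcal C}.$$

**Definition 2.6** The *cost* of a task is the infimum of those $s>0$ such that, for every $\epsilon\in(0,1]$ and every $n\ge s/\epsilon$, some $\epsilon$-differentially private algorithm performs the task on $n$ entries. We write $\operatorname{San}_\alpha(\mathcal C)$ for the cost of $\alpha$-sanitizing $\mathcal C$. We write $\operatorname{Learn}_\alpha(\mathcal C)$ for the supremum, over all subclasses $\mathcal H\subseteq\mathcal C$, of the cost of properly $\alpha$-learning $\mathcal H$.

Thus $\operatorname{Learn}_\alpha(\mathcal C)$ is the cost of learning $\mathcal C$ when the hypothesis must obey an arbitrary public constraint that the target obeys.

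The next three lemmas are standard. We include proofs for our normalization. In all three, $0<\alpha\le1$. Following Beimel et al. (2014), we say that $\mathcal H'$ *$\alpha$-represents* $\mathcal H$ if for every $c\in\mathcal H$ and every $\mathcal D$ some $c'\in\mathcal H'$ has $\operatorname{error}_{\mathcal D}(c,c')\le\alpha$.

**Lemma 2.7** (Private Occam's razor) *If a finite $\mathcal H'\subseteq\mathcal H$ $\alpha/2$-represents $\mathcal H$, then properly $\alpha$-learning $\mathcal H$ costs $O(\alpha^{-2}\ln(4|\mathcal H'|))$.*

*Proof* Apply Theorem 2.3 to $\mathcal H'$ with the empirical error as the loss, so that $\Delta=2/n$. Let $\epsilon n$ be at least a large constant times $\alpha^{-2}\ln(4|\mathcal H'|)$. By Hoeffding's inequality, with probability at least $7/8$ all empirical errors are within $\alpha/8$ of the true errors. With probability at least $7/8$, the output has empirical error within $\alpha/4$ of the minimum. Its true error is then at most $\alpha/2+\alpha/8+\alpha/4+\alpha/8=\alpha$. □

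**Lemma 2.8** *For every class $\mathcal C$,*

$$\ln\operatorname{Ind}(\mathcal C,\alpha)-1\le\operatorname{Learn}_\alpha(\mathcal C)\le O\big(\alpha^{-2}\ln(4\operatorname{Pack}(\mathcal C,\alpha/2))\big).$$

*Proof* For the upper bound, apply Lemma 2.7 to a maximal $\alpha/2$-separated subset of the given subclass.

For the lower bound, let $\mathcal H=\{c_1,\dots,c_M\}$ be $\alpha$-independent, with $M\ge2$. Scale its tests $w_i$ so that $\|w_i\|_1=1$, and let $\mathcal D_i(x)=|w_i(x)|$. For $j\ne i$ we have $\operatorname{error}_{\mathcal D_i}(c_i,c_j)\ge\langle w_i,c_i-c_j\rangle>\alpha$. A proper learner for $\mathcal H$ must therefore return $c_i$ with probability at least $3/4$ on a random sample from $\mathcal D_i$, and hence on some fixed database. Apply Lemma 2.2 with any $s$ admissible in Definition 2.6, any $n\ge s$, and $\epsilon=s/n$. □

**Lemma 2.9** *For every finite class $\mathcal C$,*

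$$\ln\operatorname{Pack}(\operatorname{conv}\mathcal C^*,2\alpha)-1\le\operatorname{San}_\alpha(\mathcal C)\le O\big(\alpha^{-1}\ln(4\operatorname{Pack}(\operatorname{conv}\mathcal C^*,\alpha/2))\big).$$

*Proof* Note that $Q(D)\in\operatorname{conv}\mathcal C^*$. For the upper bound, apply Theorem 2.3 to a maximal $\alpha/2$-separated subset of this set, with the distance from $Q(D)$ as the loss and $\Delta=2/n$.

For the lower bound, take $M$ points of $\operatorname{conv}\mathcal C^*$ that are $2\alpha$-separated. For all large $n$, rounding their coefficients gives databases $D_1,\dots,D_M\in X^n$ whose vectors $Q(D_i)$ are still $2\alpha$-separated. The balls of radius $\alpha$ around these vectors are disjoint. Apply Lemma 2.2 with $\epsilon=s/n$. □

## 3 Separated sets vs. independent sets

The two bounds in Lemma 2.8 involve different quantities. We now show that they are always close.

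**Theorem 3.1** *Let $S$ be a nonempty subset of a ball of radius $\rho>0$ in a normed space. Let $\alpha>0$, let $M\ge\operatorname{Ind}(S,\alpha)$, and let $h\ge1$ be an integer. Put $m=\ln(4M)$ and $r=\lceil(2m\rho^2/\alpha^2)^{1/h}\rceil$. Then*

$$\ln\operatorname{Pack}\big(S,(2h+4)\alpha\big)\le(hr+1)\,m.$$

We first describe the idea. If there is no large independent set, then most points are *deep*: whatever a test says about such a point, it says approximately about a $1/(4M)$ fraction of all the points.

Take two deep points and a test that separates them. Each outcome of the test retains a $1/(4M)$ fraction of the set, so we can continue on both sides. After $r$ steps we have a binary tree of tests of depth $r$, and the set has shrunk by a factor of at most $(4M)^r$.

Now observe that the signed average of the tests along a path is itself a single test. If the leaves of the tree are deep, we can therefore traverse the *whole tree* while shrinking the set by a factor of only $4M$, at a loss of $\alpha$ in the average margin. Stacking $r$ such trees gives depth $r^2$. After $h$ rounds the depth is $r^h$, while the required size is only about $(4M)^{hr}$. A martingale bound shows that the depth cannot much exceed $\ln M$, and this bounds the size of the set.

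Throughout the proof, $S,\rho,\alpha,M$ are as in the theorem and $L=4M$.

### 3.1 Deep points

Let $V\subseteq S$ be finite and nonempty. For $v\in V$ and a test $f$, put

$$\operatorname{cap}_V(v,f)=\{w\in V: f(w)\ge f(v)-\alpha\}.$$

Call $v$ *deep in $V$* if $|\operatorname{cap}_V(v,f)|\ge|V|/L$ for every test $f$.

**Lemma 3.2** *At least half of the points of $V$ are deep in $V$.*

*Proof* Let $s=|V|/L$, and let $W$ be the set of points that are not deep. We may assume that $W\neq\emptyset$. For each $v\in W$, fix a test $f_v$ whose cap has fewer than $s$ points. Join two distinct points of $W$ if either lies in the cap of the other. Each point lies in its own cap, so this graph has average degree less than $2(s-1)$.

By Turán's theorem, a graph with $N$ vertices and average degree $\bar d$ has at least $N/(\bar d+1)$ pairwise nonadjacent vertices. Our graph therefore has at least $|W|/(2s)$ of them. They form an $\alpha$-independent set, witnessed by the tests $f_v$. Hence $|W|\le2sM=|V|/2$. □

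### 3.2 Trees of tests

**Definition 3.3** A *tree of depth $k$ in $V$* consists of a test $g_\tau$ for every sign sequence $\tau$ of length less than $k$, and a *leaf* $v_\sigma\in V$ for every $\sigma\in\{\pm1\}^k$. Put

$$F_\sigma=\sum_{t=1}^k\sigma_t\,g_{\sigma_1\cdots\sigma_{t-1}}.$$

The *value* of the tree is $\mathbb E_\sigma F_\sigma(v_\sigma)$, where $\sigma$ is uniform. A tree of depth zero is a single leaf and has value zero.

The largest value at a given depth is the unnormalized sequential Rademacher complexity of Rakhlin et al. (2015). Note that $F_\sigma/k$ is a test. Also $\mathbb E_\sigma F_\sigma=0$, so translating $V$ does not change the value.

**Lemma 3.4** *A tree of depth $k\ge1$ whose leaves are all deep in $V$ has value at most $k\alpha+\rho\sqrt{2k\ln L}$.*

*Proof* Translate so that $\|w\|\le\rho$ for all $w\in V$, and let $\theta>0$. For a fixed $w\in V$, conditioning on the signs one at a time gives

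$$\mathbb E_\sigma e^{\theta F_\sigma(w)}\le(\cosh\theta\rho)^k\le e^{k\theta^2\rho^2/2}.$$

Since $v_\sigma$ is deep, at least $|V|/L$ points $w\in V$ satisfy $F_\sigma(w)\ge F_\sigma(v_\sigma)-k\alpha$. Therefore

$$e^{\theta(F_\sigma(v_\sigma)-k\alpha)}\le\frac L{|V|}\sum_{w\in V}e^{\theta F_\sigma(w)}.$$

Taking expectations and using Jensen's inequality, we find that the value is at most $k\alpha+(\ln L)/\theta+k\theta\rho^2/2$. Choose $\theta=\sqrt{2\ln L/(k\rho^2)}$. □

**Lemma 3.5** *Let $\gamma>0$, and let $r\ge1$ and $j\ge0$ be integers. Every finite $V\subseteq S$ with pairwise distances at least $\gamma$ and with $|V|\ge2L^{jr}$ contains a tree of depth $r^j$ and value at least $r^j(\gamma/2-j\alpha)$.*

*Proof* We use induction on $j$. For $j=0$, take distinct $v_+,v_-\in V$ and a test $g$ with $g(v_+-v_-)\ge\gamma$. They form a tree of depth one and value at least $\gamma/2$.

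Assume the statement for $j$, and put $k=r^j$ and $\mu=\gamma/2-(j+1)\alpha$. We prove the following claim by induction on $i=0,\dots,r$. The case $i=r$ is the statement for $j+1$.

> Every finite $V\subseteq S$ with pairwise distances at least $\gamma$ and with $|V|\ge2L^{jr+i}$ contains a tree of depth $ik$ and value at least $ik\mu$.

The claim is trivial for $i=0$, so let $i\ge1$. By Lemma 3.2, at least $L^{jr+i}\ge2L^{jr}$ points are deep in $V$. Apply the statement for $j$ to the set of these points. We obtain a tree of depth $k$ and value at least $k(\mu+\alpha)$ whose leaves $v_\sigma$ are all deep in $V$. For each $\sigma$, let

$$V_\sigma=\operatorname{cap}_V(v_\sigma,F_\sigma/k).$$

Then $|V_\sigma|\ge|V|/L\ge2L^{jr+i-1}$. By the claim for $i-1$, the set $V_\sigma$ contains a tree of depth $(i-1)k$ and value at least $(i-1)k\mu$. Replace the leaf $v_\sigma$ by that tree.

The result is a tree of depth $ik$ in $V$. Every leaf $w$ below $\sigma$ lies in $V_\sigma$, so $F_\sigma(w)\ge F_\sigma(v_\sigma)-k\alpha$. The first $k$ levels therefore contribute at least $k(\mu+\alpha)-k\alpha=k\mu$ to the value. The remaining levels contribute at least $(i-1)k\mu$. □

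*Proof of Theorem 3.1* Suppose that $V\subseteq S$ is $(2h+4)\alpha$-separated and $|V|\ge4L^{hr}$. Let $\gamma>(2h+4)\alpha$ be its minimum distance. At least $2L^{hr}$ points are deep in $V$. By Lemma 3.5, they contain a tree of depth $k=r^h$ and value at least $k(\gamma/2-h\alpha)>2k\alpha$.

On the other hand, $k\ge2\rho^2(\ln L)/\alpha^2$ by the choice of $r$. So Lemma 3.4 bounds the value of the same tree by $2k\alpha$, a contradiction. We conclude that $\operatorname{Pack}(S,(2h+4)\alpha)<4L^{hr}\le L^{hr+1}$. □

**Corollary 3.6** *For every class $\mathcal C$, every $0<\gamma\le1$ and every integer $h\ge1$, with $\alpha=\gamma/(2h+4)$,*

$$\ln\operatorname{Pack}(\mathcal C,\gamma)\le\frac{74h}{\gamma^{2/h}}\big(\ln(4\operatorname{Ind}(\mathcal C,\alpha))\big)^{1+1/h}\le\frac{74h}{\gamma^{2/h}}\big(\operatorname{Learn}_\alpha(\mathcal C)+3\big)^{1+1/h}.$$

*Proof* Apply Theorem 3.1 with $\rho=1$ and $M=\operatorname{Ind}(\mathcal C,\alpha)$. Since $(2(2h+4)^2)^{1/h}\le72$ and $m>1$, we have $hr+1\le74h(m/\gamma^2)^{1/h}$. The second inequality follows from Lemma 2.8. □

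## 4 Covering a body vs. covering its polar

We now prove the duality theorem.

**Theorem 4.1** *Let $K,T$ be convex bodies in $\mathbb R^d$ that are symmetric about the origin, and let $m=\ln(4N(T^\circ,K^\circ))$. For every integer $h\ge1$,*

$$\ln N\big(K,(4h+8)T\big)\le131\,h\,m^{1+5/h}.$$

*In particular, $\ln N(K,\lambda T)=O(m\ln(2m))$ for some $\lambda=O(\ln(2m))$.*

In this section distances are measured in the norm whose unit ball is $T$, so the tests are the points of $T^\circ$. Put $N^*=N(T^\circ,K^\circ)$. The first lemma is the familiar passage from convex separation to the polar bodies (Bourgain et al. 1989; Artstein et al. 2004b).

**Lemma 4.2** $\operatorname{Ind}(K,2)\le N^*$.

*Proof* Let $v_1,\dots,v_M\in K$ be $2$-independent, with tests $f_i\in T^\circ$. For $i\ne j$, adding the two defining inequalities gives $(f_i-f_j)(v_i-v_j)>4$. Since $(v_i-v_j)/2\in K$, it follows that $f_i-f_j\notin2K^\circ$. Hence no translate of $K^\circ$ contains two of the tests. □

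Theorem 3.1 also needs a bound on the radius. The next lemma uses a standard determinant argument to cut $K$ into pieces whose radius is polynomial in $m$.

**Lemma 4.3** $\operatorname{Pack}(K,16m^2)\le N^*$.

*Proof* Let $E_0=\{0\}$. For $i=1,\dots,d$, choose $x_i\in K$ at the largest possible distance $\delta_i$ from $E_{i-1}$, and let $E_i=\operatorname{span}(x_1,\dots,x_i)$. Then $\delta_1\ge\dots\ge\delta_d>0$. Choose a test $f_i$ that vanishes on $E_{i-1}$ and has $f_i(x_i)=\delta_i$. By the choice of $x_i$, we have $|f_i|\le\delta_i$ on $K$.

For $l\le d$, consider the linear map $f\mapsto(f(x_1),\dots,f(x_l))$. It sends $K^\circ$ into $[-1,1]^l$. The matrix $(f_i(x_j))_{i,j\le l}$ is triangular, so the image of $\operatorname{conv}(\pm f_1,\dots,\pm f_l)\subseteq T^\circ$ has volume $2^l\delta_1\cdots\delta_l/l!$. Comparing volumes gives

$$\delta_1\cdots\delta_l\le l!\,N^*. \tag{2}$$

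Let $\theta=4m^2$, and let $k$ be the number of indices with $\delta_i>\theta$. Since $m\ge\ln4$, we have $\theta\ge e\lceil m\rceil$. If $k\ge\lceil m\rceil$, then (2) with $l=\lceil m\rceil$ gives $e^m\le N^*$, which is false. Hence $k<m$. Every point of $K$ is within distance $\theta$ of $E_k$. If $k=0$, the lemma follows at once, so assume $k\ge1$.

Take a $4\theta$-separated subset of $K$, and move each of its points by at most $\theta$ into $E_k$. The balls of radius $\theta$ in $E_k$ around the moved points are disjoint. Use $(f_1,\dots,f_k)$ as coordinates on $E_k$. All these balls lie in the box $|f_i|\le\delta_i+2\theta\le3\delta_i$.

To bound the volume of a ball, let $y_i$ be a point of $E_{i-1}$ nearest to $x_i$, and put $z_i=(x_i-y_i)/\delta_i$. This is a unit vector with $f_i(z_i)=1$ and $f_j(z_i)=0$ for $j>i$. So $\operatorname{conv}(\pm z_1,\dots,\pm z_k)$ has volume $2^k/k!$, and each ball has volume at least $(2\theta)^k/k!$. By (2), the number of balls is at most

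$$k!\,(3/\theta)^k\,\delta_1\cdots\delta_k\le(3k^2/\theta)^kN^*\le N^*.\qquad\square$$

*Proof of Theorem 4.1* By Lemma 4.3, $K$ is the union of at most $N^*$ nonempty sets $S$, each contained in a ball of radius $\rho=16m^2$. By Lemma 4.2, each has $\operatorname{Ind}(S,2)\le N^*$. Apply Theorem 3.1 with $\alpha=2$ and $M=N^*$, so that $r=\lceil(128m^5)^{1/h}\rceil$. Each $S$ is then covered by at most $e^{(hr+1)m}$ translates of $(4h+8)T$. Therefore

$$\ln N\big(K,(4h+8)T\big)\le(hr+2)m\le131\,h\,m^{1+5/h}.$$

For the last assertion, take $h=\lceil\ln(2m)\rceil$. □

## 5 Sanitization vs. proper private learning

We can now state the correspondence between the two tasks.

**Theorem 5.1** *Let $\mathcal C$ be a finite class, Boolean or real-valued. Put $\mathcal V=\mathtt{VOTE}(\mathcal C)$ and $\mathcal V'=\mathtt{VOTE}(\mathcal C^*)$. Let $q_\alpha$ and $q'_\alpha$ be any two of the six quantities*

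$$\operatorname{San}_\alpha(\mathcal C),\quad\operatorname{San}_\alpha(\mathcal C^*),\quad\operatorname{Learn}_\alpha(\mathcal V),\quad\operatorname{Learn}_\alpha(\mathcal V'),\quad\ln\operatorname{Pack}(\mathcal V,\alpha),\quad\ln\operatorname{Pack}(\mathcal V',\alpha).$$

*Then, for every $0<\alpha\le1$ and every integer $h\ge1$,*

$$q_\alpha=O\left(\frac h{\alpha^4}\Big(q'_{\alpha/(144h)}+\ln\frac{2h}\alpha\Big)^{1+1/h}\right).$$

The bound involves neither $|X|$ nor $|\mathcal C|$, nor any dimension of the class. To prove it, we compare all six quantities with the independence number. The first lemma shows that this number is self-dual, by the argument that Artstein et al. (2004b) use for convexified packing.

**Lemma 5.2** *For $0<\beta\le1$, we have $\operatorname{Ind}(\mathcal V,\beta)\le(5/\beta)\operatorname{Ind}(\mathcal V',\beta/2)$. The same holds with $\mathcal V$ and $\mathcal V'$ exchanged.*

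*Proof* Let the vectors $p_i^{\mathsf T}A$, for $i\in[M]$ and with $\|p_i\|_1\le1$, be $\beta$-independent with tests $w_i$. Put $a_{ij}=p_i^{\mathsf T}Aw_j\in[-1,1]$. Then $a_{jj}-a_{ij}>\beta$ for $i\ne j$.

At least $\beta M/5$ of the numbers $a_{ii}$ lie in one interval of length $\beta/2$. For distinct indices $i,j$ among these, $a_{ii}-a_{ij}>\beta/2$. The corresponding vectors $Aw_i\in\mathcal V'$ are therefore $\beta/2$-independent, with tests $p_i$. For the second statement, transpose $A$. □

**Lemma 5.3** *For $0<\delta\le1$, we have $\ln\operatorname{Pack}(\mathcal V',6\delta)\le2\operatorname{San}_\delta(\mathcal C)+2+\ln(2/\delta)$. The same holds for $\mathcal V$ and $\mathcal C^*$.*

*Proof* By Lemma 2.9, $\operatorname{conv}\mathcal C^*$ has a $\delta'$-net with $\delta'=2\delta$ and at most $\exp(\operatorname{San}_\delta(\mathcal C)+1)$ points. Every point of $\mathcal V'$ has the form $tv-(1-t)v'$, with $v,v'\in\operatorname{conv}\mathcal C^*$ and $t\in[0,1]$. Round $v$ and $v'$ to the net, and round $t$ to within $\delta/2$ using a grid of at most $2/\delta$ values. This moves the point by at most $3\delta$. Hence distinct points of a $6\delta$-separated set have distinct roundings. For the second statement, transpose $A$. □

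*Proof of Theorem 5.1* Let $\beta=\alpha/(12h)$, and put

$$I=\max\{\operatorname{Ind}(\mathcal V,\beta),\operatorname{Ind}(\mathcal V',\beta)\},\qquad J=\min\{\operatorname{Ind}(\mathcal V,\beta/2),\operatorname{Ind}(\mathcal V',\beta/2)\}.$$

By Lemmas 2.8 and 2.9, $q_\alpha$ is at most $O(\alpha^{-2})$ times the larger of $\ln(4\operatorname{Pack}(\mathcal V,\alpha/2))$ and $\ln(4\operatorname{Pack}(\mathcal V',\alpha/2))$. Apply Corollary 3.6 with $\gamma=\alpha/2$, noting that $\gamma/(2h+4)\ge\beta$. We get

$$q_\alpha=O\big(h\alpha^{-4}(\ln(4I))^{1+1/h}\big).$$

By Lemma 5.2, $I\le(5/\beta)J$. It remains to bound $J$ in terms of $q'$. There are three cases.

1. $\ln J$ is at most each of $\ln\operatorname{Pack}(\mathcal V,\beta/2)$ and $\ln\operatorname{Pack}(\mathcal V',\beta/2)$.
2. By Lemma 2.8, $\ln J-1$ is at most each of $\operatorname{Learn}_{\beta/2}(\mathcal V)$ and $\operatorname{Learn}_{\beta/2}(\mathcal V')$.
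3. By the first case and Lemma 5.3, $\ln J\le2\operatorname{San}_{\beta/12}(\mathcal C)+2+\ln(24/\beta)$, and likewise for $\mathcal C^*$.

All six quantities are nonincreasing in the accuracy parameter. In every case, therefore, $\ln(4I)\le2q'_{\beta/12}+O(\ln(2h/\alpha))$. Since $\beta/12=\alpha/(144h)$, the theorem follows. □

*Remark 5.4* The theorem needs both the votes and their subclasses. Let $\mathcal C$ consist of the $d$ coordinate functions on $\{\pm1\}^d$. By Lemma 2.9, $\operatorname{San}_{1/2}(\mathcal C)\ge d\ln2-1$. Yet every subclass of $\mathcal C$ can be properly learned at cost $O_\alpha(\log d)$. So can $\mathtt{VOTE}(\mathcal C)$ itself. Indeed, a variance calculation shows that averages of $\lceil4/\alpha^2\rceil$ members of $\mathcal C\cup-\mathcal C$ $\alpha/2$-represent it, and Lemma 2.7 applies.

## 6 Polynomial separations

In this section we show that none of the exponents in Table 1 can be replaced by one. Both constructions use a space that has many quotients, each much smaller than the space. Any two points remain far apart, in the distance generated by these quotients, once a small fraction of the quotients is discarded. See Sect. 1.2 for the origin of this plan.

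### 6.1 A family of distances

**Lemma 6.1** *Let $h,r\ge2$ and $a\ge1$ be integers. Put*

$$d=\binom{r+h-1}h,\qquad d'=\binom{r+h-2}{h-1},\qquad u=ahd,$$

*and let $b\ge u^2$ be an integer. Over the field with $2^b$ elements, there is a $d$-dimensional vector space $Z$ with subspaces $Z_1,\dots,Z_u$ of codimension at most $d'$ that has the following property. For every nonzero $g\in Z$ there is a set $B\subseteq[u]$ with $|B|\le u/a$ such that $g\notin\sum_{i\in I}Z_i$ whenever $I\subseteq[u]\setminus B$ and $|I|\le h$.*

*Proof* Let $Z$ be the space of symmetric polynomials in $h$ variables that have degree less than $r$ in each variable. The monomial symmetric polynomials $e_1,\dots,e_d$ form a basis. For $t=(t_1,\dots,t_u)$ and an $h$-element set $I\subseteq[u]$, write $t_I=(t_i)_{i\in I}$.

Let $I_1,\dots,I_d$ be pairwise disjoint $h$-element sets. The determinant $\det(e_k(t_{I_l}))_{k,l}$ is a nonzero polynomial in $t$, because different terms of its expansion over permutations share no monomial. It has degree less than $r$ in each variable. There are at most $u^{hd}\le u^u$ such determinants. Their product thus has degree less than $ru^u\le u^{u+1}\le2^b$ in each variable, so it is nonzero at some point $t$ over the field. Fix this $t$. No nonzero $g\in Z$ vanishes at $t_I$ for $d$ pairwise disjoint sets $I$.

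Let $Z_i$ be the kernel of the map that substitutes $t_i$ for the first variable. The image consists of symmetric polynomials in $h-1$ variables, so $Z_i$ has codimension at most $d'$. By symmetry, every member of $Z_i$ vanishes at $t_I$ whenever $i\in I$.

Given $g\ne0$, take a maximal family of pairwise disjoint $h$-element sets $I$ with $g(t_I)=0$, and let $B$ be its union. Then $|B|\le h(d-1)=u/a-h$. Suppose that $g\in\sum_{i\in I}Z_i$, where $I\cap B=\emptyset$ and $|I|\le h$. Enlarge $I$ to size $h$ inside $[u]\setminus B$. Then $g(t_I)=0$, contrary to maximality. □

Let $\mathcal B$ be the family of subsets of $[u]$ of size at most $u/a$. For $B\in\mathcal B$ and $x,y\in Z$, define

$$\operatorname{dist}_B(x,y)=\min\Big\{|I|: I\subseteq[u]\setminus B,\ x-y\in\sum_{i\in I}Z_i\Big\},$$

with $\min\emptyset=\infty$. This function is symmetric, satisfies the triangle inequality, and vanishes when $x=y$. We will use two further properties.

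- **(P1)** If $x\ne y$, then $\operatorname{dist}_B(x,y)>h$ for some $B\in\mathcal B$.
- **(P2)** Each $Z_i$ has at most $2^{bd'}$ cosets. If $x,y$ lie in the same coset of $Z_i$ and $i\notin B$, then $\operatorname{dist}_B(x,y)\le1$.

Below, $a$ and $h$ are fixed and $r$ grows. Then $d$ and $u$ have order $r^h$, and $d'$ has order $r^{h-1}$.

### 6.2 Separation between metric entropy and proper private learning

We first show that the excess exponent $1/h$ in Corollary 3.6 has the right order.

**Theorem 6.2** *For every integer $h\ge4$ there are arbitrarily large $m$ and finite real-valued classes $\mathcal C$ such that $\operatorname{Learn}_{4/h}(\mathcal C)=O_h(m)$, whereas $\ln\operatorname{Pack}(\mathcal C,1/2)=\Omega_h(m^{1+1/(3h)})$.*

*Proof* Apply Lemma 6.1 with $a=h$ and $b=u^2$, and let $m=r^{3h-1}$. For $x\in Z$, define a function on the domain $\mathcal B\times Z$ by

$$c_x(B,y)=\max\{0,\ 1-\operatorname{dist}_B(x,y)/h\}.$$

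Let $\mathcal C=\{c_x:x\in Z\}$. By (P1), $\|c_x-c_{x'}\|_\infty=1$ for $x\ne x'$. Hence $\ln\operatorname{Pack}(\mathcal C,1/2)=bd\ln2=\Theta_h(r^{3h})$, which gives the lower bound.

Now consider a subclass $\{c_x:x\in W\}$. For each $i\in[u]$, choose one element of $W$ from every coset of $Z_i$ that meets $W$. At most $u2^{bd'}$ elements are chosen. Given $x\in W$, let $x_i$ be the element chosen from $x+Z_i$. By (P2), at every point $(B,y)$,

$$\frac1u\sum_{i=1}^u|c_x(B,y)-c_{x_i}(B,y)|\le\frac1h+\frac{|B|}u\le\frac2h.$$

So under every distribution, some $c_{x_i}$ has error at most $2/h$ with respect to $c_x$. By Lemma 2.7, the subclass can be properly $4/h$-learned at cost $O_h(bd'+\ln u)=O_h(m)$. □

### 6.3 Separation between a class and its dual

To separate sanitization from learning we must control all votes, and not only the original functions. For this we let the functions vary on a logarithmic scale of distances.

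**Theorem 6.3** *Let $a\ge16$ be an integer, and let $\eta=1/(2\cdot9^a)$. There are arbitrarily large $m$ and finite real-valued classes $\mathcal C$ such that*

$$\ln\operatorname{Pack}(\mathtt{VOTE}(\mathcal C),8/a),\qquad\operatorname{Learn}_{16/a}(\mathtt{VOTE}(\mathcal C)),\qquad\operatorname{San}_{16/a}(\mathcal C^*)$$

*are all $O_a(m)$, whereas $\operatorname{San}_{1/3}(\mathcal C)=\Omega_a(m^{1+\eta})$.*

*Proof* Apply Lemma 6.1 with $h=3^a$ and $b=u^{h+1}$, and let $m=r^{h^2+2h-1}$. Then $bd'=\Theta_a(m)$. Since $h^2+2h-1\le2h^2$, we also have $\ln|Z|=\Theta_a(rm)=\Omega_a(m^{1+\eta})$.

Let $\ell_j=3^j-1$, so that $\ell_{j+1}=3\ell_j+2$. The class $\mathcal C$ has domain $Z$ and consists of the functions

$$c_{B,y}(x)=\frac1a\sum_{j=0}^{a-1}\mathbf 1[\operatorname{dist}_B(x,y)\le\ell_j],\qquad B\in\mathcal B,\ y\in Z.$$

By (P1), for $x\ne y$ there is a $B$ with $c_{B,y}(y)=1$ and $c_{B,y}(x)=0$. So $\mathcal C^*$ consists of $|Z|$ vectors at pairwise distance one, and Lemma 2.9 gives $\operatorname{San}_{1/3}(\mathcal C)\ge\ln|Z|-1$.

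For the upper bounds, we show that every $G\in\operatorname{conv}\mathcal C$ can be described within $3/a$ by $O_a(m)$ bits. Let $\nu$ be a distribution on pairs $(B,y)$ with $G=\mathbb E_\nu c_{B,y}$. For $0\le j\le a$, put

$$G_j(x)=\nu\{(B,y):\operatorname{dist}_B(x,y)\le\ell_j\},$$

so that $G=\frac1a\sum_{j<a}G_j$. Since $|B|\le u/a$ always, there is an index $i$ with $\nu\{(B,y):i\in B\}\le1/a$. Fix this $i$, and fix $j<a$. We approximate $G_j$ in three steps.

*Step 1: choosing centers.* Initially no pair is assigned. Repeat the following as long as possible. Find a point $x$ for which the unassigned pairs $(B,y)$ with $i\notin B$ and $\operatorname{dist}_B(x,y)\le\ell_j$ have total mass more than $1/a$, and assign those pairs to $x$. The process stops with centers $x_1,\dots,x_s$, where $s<a$.

Let $z_k$ be the first element of $x_k+Z_i$ in a fixed ordering of $Z$. By (P2), a pair $(B,y)$ assigned to $x_k$ satisfies $\operatorname{dist}_B(z_k,y)\le\ell_j+1$.

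*Step 2: replacing pairs by labels.* Give a pair $(B,y)$ the label $(k,B)$ if it is assigned to $x_k$, and the label $\perp$ if it is unassigned. For $x\in Z$, let $\widehat G_j(x)$ be the probability under $\nu$ that the label lies in

$$\mathcal E_x=\{(k,B):\operatorname{dist}_B(x,z_k)\le2\ell_j+1\}.$$

By the triangle inequality, every assigned pair counted by $G_j(x)$ is counted by $\widehat G_j(x)$. The unassigned pairs counted by $G_j(x)$ have mass at most $2/a$, by the choice of $i$ and the stopping rule. Conversely, a pair counted by $\widehat G_j(x)$ has $\operatorname{dist}_B(x,y)\le3\ell_j+2=\ell_{j+1}$. Therefore

$$G_j-2/a\le\widehat G_j\le G_{j+1}. \tag{3}$$

*Step 3: sampling the labels.* The set $\mathcal E_x$ is determined by the $s$ families

$$\Big\{I\subseteq[u]:|I|\le2\ell_j+1,\ x-z_k\in\sum_{l\in I}Z_l\Big\},\qquad k\in[s].$$

Since $2\ell_j+1\le h$, there are at most $2^{a(u+1)^h}$ distinct sets $\mathcal E_x$. By Hoeffding's inequality and a union bound, there is a list of $O(a^3(u+1)^h)$ labels in which, for every $x$, the frequency of $\mathcal E_x$ is within $1/a$ of $\widehat G_j(x)$.

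This list takes $O_a(u^{h+1})=O_a(b)$ bits. The index $i$ and the points $z_k$ take $O_a(bd')$ bits, by (P2). Together they determine $\widehat G_j$ within $1/a$.

Now average (3) over $j<a$. The upper bounds telescope, and we get

$$G-\frac2a\le\frac1a\sum_{j<a}\widehat G_j\le G+\frac{G_a-G_0}a\le G+\frac1a.$$

So the $a$ descriptions, of total length $O_a(m)$, determine $G$ within $3/a$.

A member of $\mathtt{VOTE}(\mathcal C)$ has the form $tG-(1-t)G'$, with $G,G'\in\operatorname{conv}\mathcal C$ and $t\in[0,1]$. Describing $G$ and $G'$, and rounding $t$ to the nearest multiple of $1/a$, determines it within $4/a$. Hence $\ln\operatorname{Pack}(\mathtt{VOTE}(\mathcal C),8/a)=O_a(m)$. The other two upper bounds follow from Lemmas 2.8 and 2.9. □

The same classes show that the exponent in Theorem 4.1 cannot be replaced by $1+o(1)$ at any fixed scale.

**Corollary 6.4** *For every integer $\lambda\ge1$ there are arbitrarily large $m$ and symmetric convex bodies $K,T$ such that $\ln N(T^\circ,K^\circ)=O_\lambda(m)$, whereas $\ln N(K,\lambda T)=\Omega_\lambda(m^{1+\eta})$ for $\eta=1/(2\cdot9^{30\lambda})$.*

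*Proof* Take the class of Theorem 6.3 with $a=30\lambda$, and let $A$ be its matrix. Put

$$U=[-1,1]^{\mathcal C},\qquad K=\mathtt{VOTE}(\mathcal C^*)+\tfrac1aU,\qquad T=\tfrac{10}aU.$$

The body $K$ contains $|Z|$ points at pairwise supremum distance one, and $\lambda T=U/3$. So $N(K,\lambda T)\ge|Z|$.

Next, $N(T^\circ,K^\circ)=N(U^\circ,\frac{10}aK^\circ)$. Here $U^\circ$ is the unit ball of $\ell_1$, and $K^\circ$ is the unit ball of the norm $\|p^{\mathsf T}A\|_\infty+\|p\|_1/a$. Take a maximal $8/a$-separated subset of $\mathtt{VOTE}(\mathcal C)$, and choose a preimage in $U^\circ$ for each of its points under $p\mapsto p^{\mathsf T}A$. In that norm, every point of $U^\circ$ is within $8/a+2/a$ of one of these preimages. Hence $\ln N(T^\circ,K^\circ)=O_\lambda(m)$. □
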